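# Lower Bounds for Learning Fallible Automata under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ron and Rubinfeld learn an $n$-state automaton, under the uniform distribution on strings of length at most $L$, from an expert with persistent random errors. They outline an extension to $k$-wise independent errors. We ask how small $L$ can be in that extension, over a binary alphabet and for a fixed small approximation parameter. For a fixed error rate in $[1/4,1/2)$ and fixed $k\ge4$, the answer is $(1+1/\lfloor k/4\rfloor)\log_2 n$, up to $O(\log\log n)$. At these rates, $k\le3$ forces $L$ to be at least linear in $n$. For error rate $1/2-\gamma$ with $\gamma$ small, the required number of strings is $\gamma^{-4}$, up to a polynomial in $n$ and an arbitrarily small power of $\gamma$. This holds for all $k$ from 4 to a small multiple of $n/\log(1/\gamma)$, whereas the exponent 2 suffices once $k$ exceeds a multiple of $n\log n$. The lower bounds need no computational assumptions.

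**Keywords:** Fallible Expert, Persistent Errors, $k$-wise Independence, Deterministic Finite Automata, Lower Bounds

## 1. Introduction

Consider a table that assigns a label to every binary string of length at most $L$. The labels were meant to follow a small automaton, but a quarter of them are wrong, and the measurements cannot be repeated. We would like to repair the table. This is possible only if the table is large enough, and if the errors do not make it resemble some other small automaton. How large is large enough, and how does the answer depend on the independence of the errors?

Ron and Rubinfeld [16] showed that such a *fallible expert* can be corrected in polynomial time when its errors are independent and have rate $\eta\le1/2-\gamma$. They assume that $L=\Omega(\log n)$, where $n$ bounds the number of states. Their algorithm gives a default label to all strings shorter than a length $l_2$ with $2^{l_2}\ge n^6\gamma^{-4}$. They outline an extension to $k$-wise independent errors for an unspecified constant $k$, and they ask whether their exponents can be improved.

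We find the best exponent of $n$, and the best exponent of $1/\gamma$, in the required table size $N=2^{L+1}$. In this introduction the approximation parameter is a small constant.

The exponent of $n$ changes only when $k$ reaches a multiple of 4. For fixed $k\ge4$ and a fixed error rate in $[1/4,1/2)$, the table must have size $n^{1+1/\lfloor k/4\rfloor}$, up to logarithmic factors, and this size suffices. Thus 7-wise independence gives the same exponent 2 as 4-wise independence, while 8-wise independence gives $3/2$. For $k\le3$ the table must be exponentially large in $n$. Below these sizes, we construct an expert of error rate $1/4$ that no learner can surpass at all.

The exponent of $1/\gamma$ behaves differently. For small $\gamma$, and ignoring factors polynomial in $n$, it equals 4 when $k=4$. It remains arbitrarily close to 4 until $k$ is of order $n/\log(1/\gamma)$. When $k$ exceeds a multiple of $n\log n$, it is at most 2.

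These lower bounds hold even for learners that see every answer and have unlimited time. For constant $k$ and $n=\Omega(L^2)$, we also show that a query set fixed in advance must contain $\Omega(n\gamma^{-4}/L^2)$ strings, however large the table is. The matching algorithms read the whole table. The two that apply to constant $k$ take time polynomial in its size, which near the threshold is polynomial in $n$ and $1/\gamma$. We determine the two exponents separately, and their joint behavior remains open.

## 2. Related Results

Angluin [3] learns automata from an infallible teacher. Sakakibara [17] removes non-persistent errors by repeating queries. Persistent random errors were studied for read-once formulas by Goldman, Kearns and Schapire [7], and for DNF formulas by Jackson, Shamir and Shwartzman [9]. Later work on automata with persistent errors includes [6] and [18]. We know of no published lower bound for the $k$-wise independent model of [16].

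The closest work to our first construction is that of Bury [5], who asks how small an ordered binary decision diagram for a $k$-wise independent function of $m$ bits can be. He notes that affine functions give width 2 for $k=3$, and proves a size lower bound of order $2^{m/3}$ for $k\ge4$. Lemmas 2 and 3 show that for unbiased functions and fixed $k$, the correct exponent is $j/(j+1)$, where $j=\lfloor k/4\rfloor$. Our construction combines the BCH sample space of Alon, Babai and Itai [2] with a parity check, as in a product code.

O'Donnell and Zhao [13] use duality and hypercontractivity to turn an almost $k$-wise uniform distribution into an exactly $k$-wise uniform one. Lemma 4 follows their argument, but avoids their factor $e^k$ by weighting the Fourier levels. The two-copy calculation in Lemma 5 is standard in the low-degree method [11]. The exponent 4 is familiar as the conjectured computational threshold of tensor PCA [15, 11]. Here it is an unconditional threshold.

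## 3. Preliminaries

Strings are binary, labels are $\pm1$, and $\log$ is to base 2. We assume $n\ge2$ and $L\ge1$, and we set
$$m=L+1,\qquad N=2^m,\qquad j=\lfloor k/4\rfloor .$$
Let $D_L$ be the uniform distribution on strings of length at most $L$.

**Definition.** A *$(k,\eta)$-expert* for an automaton is a random labeling of all strings, drawn once and independently of the learner's coins. Each string is mislabeled with probability $\eta$, and any $k$ of these events are mutually independent.

The learner knows $n$, $L$, $k$ and a number $\gamma>0$ with $\eta\le1/2-\gamma$. It may query strings of any length, and all labels it sees come from the expert.

**Definition.** The *loss* of a learner against $(k,\eta)$-experts is the expected error of its hypothesis under $D_L$, in the worst case over targets with at most $n$ states and $(k,\eta)$-experts for them.

A learner that is $\epsilon$-accurate with probability $1-\delta$ has loss at most $\epsilon+\delta$. Conversely, loss at most $\epsilon\delta$ gives that guarantee. In each of our lower bounds the target is random and the pattern of errors is independent of it, so it suffices to bound the average error.

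We use three known inequalities. For a random variable $X$, write $\|X\|_r=(E|X|^r)^{1/r}$.

**INEQUALITY 1** *For independent uniform signs $s_i$ and $r\ge1$, $\|\sum s_ia_i\|_r\le(r\sum a_i^2)^{1/2}$. If $r$ is even and $X_1,\dots,X_M$ are $r$-wise independent, with mean zero and $|X_i|\le b$, then $\|\frac1M\sum X_i\|_r\le2b\sqrt{r/M}$.*

The first statement is Khintchine's inequality. The second follows by symmetrization, since the $r$-th moment is the same as under full independence.

**INEQUALITY 2** ([12, Chapter 9]) *Let $p$ be a polynomial of degree at most $k$ in independent uniform signs, with Fourier coefficients $\hat p(S)$. Then $\|p\|_2\le e^k\|p\|_1$, and $\sum_S\rho^{|S|}\hat p(S)^2\le\|p\|_{1+\rho}^2$ for $0\le\rho\le1$.*

**INEQUALITY 3** *Let $M$ be a real matrix whose rows and columns have $\ell_1$-norm at most $d$. Let $0<\alpha\le d$, and suppose $|1_S^TM1_T|\le\alpha\sqrt{|S||T|}$ for all row sets $S$ and column sets $T$. Then the operator norm satisfies $\|M\|=O(\alpha(1+\log(d/\alpha)))$.*

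This is Lemma 3.3 of Bilu and Linial [4], applied to the symmetric matrix with off-diagonal blocks $M$ and $M^T$.

It is convenient to work with strings of one length. The map $\mathrm{pad}(u)=u\,1\,0^{L-|u|}$ is a bijection from the support of $D_L$ onto $\{0,1\}^m\setminus\{0^m\}$.

**Definition.** For $F:\{0,1\}^m\to\{\pm1\}$, let $w_i(F)$ be the number of distinct *subfunctions* $y\mapsto F(xy)$ with $|x|=i$. The *width* of $F$ is $\max_iw_i(F)$.

**LEMMA 1**

1. *For every $F$, some automaton with $1+\sum_{i=0}^Lw_i(F)$ states labels each $u$ of length at most $L$ by $F(\mathrm{pad}(u))$, and all longer strings by $1$.*
2. *Let $f$ be the labeling of an $n$-state automaton. Define $F(\mathrm{pad}(u))=f(u)$ and $F(0^m)=f(0^m)$. Then $F$ has width at most $2n$.*

**Proof:** *1st Claim:* Use a sink, and one state for each subfunction $\phi$ at each level $i\le L$. Label that state by $\phi(10^{L-i})$. Reading a symbol fixes the next variable, or leads to the sink from level $L$.

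*2nd Claim:* If $y$ contains a 1, then $F(xy)$ is determined by $y$ and the state reached by $x$. So the subfunction is determined by this state and the sign $F(x0\cdots0)$. ■

## 4. Narrow functions with $k$-wise independent values

We first determine how narrow a $k$-wise independent function can be. By a *group* of functions we mean a set of $\pm1$-valued functions that is a group under pointwise multiplication.

**LEMMA 2** *For every $k$ and $m$ there is a group of functions on $\{0,1\}^m$, all of width at most $2N^{j/(j+1)}$, such that the values of a uniformly chosen member are unbiased and $k$-wise independent.*

**Proof:** For $j=0$, take $(-1)^P$ with $P$ affine over $GF(2)$. For $j\ge1$, let $\ell=\lfloor m/(j+1)\rfloor$. If $\ell=0$, then $N\le2N^{j/(j+1)}$ and we take all functions.

Otherwise write the input as $xy$ with $|y|=\ell$, and identify $y$ linearly with an element of $GF(2^\ell)$. Let $F=(-1)^P$, where
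$$P(x,y)=\beta(y)+b(x)+\mathrm{Tr}\big(a_1(x)y+a_2(x)y^3+\dots+a_j(x)y^{2j-1}\big).$$
All bits $\beta(y)$, $b(x)$ and all field elements $a_i(x)$ are independent and uniform. Since $P$ is linear in these coefficients, $F$ is uniform on a group.

*Independence.* For a nonempty set $S$ of inputs, $\sum_SP$ is a uniform bit unless it vanishes for all choices of coefficients. It suffices to show that vanishing forces $|S|\ge4j+4>k$.

Let $S_x=\{y:xy\in S\}$. The coefficients $b(x)$ and $a_i(x)$ force $\sum_{y\in S_x}y^r=0$ for $r=0,1,3,\dots,2j-1$. By squaring, the same holds for all $0\le r\le2j$. Vandermonde matrices are invertible, so each nonempty $S_x$ has at least $2j+2$ elements. The coefficients $\beta(y)$ force each $y$ to lie in an even number of the sets $S_x$. Hence at least two of these sets are nonempty.

*Width.* For $i\le m-\ell$ we have $w_i\le2^{m-\ell}$. After $x$ and $s$ bits of $y$ have been read, the subfunction is determined by three items:

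- the $s$ bits that were read;
- the elements $a_2(x),\dots,a_j(x)$;
- the affine function of the remaining $\ell-s$ bits given by $b(x)+\mathrm{Tr}(a_1(x)y)$.

There are at most $2^s\cdot2^{(j-1)\ell}\cdot2^{\ell-s+1}=2^{j\ell+1}$ possibilities. Both $m-\ell$ and $j\ell+1$ are at most $jm/(j+1)+1$. ■

For fixed $k$, this width is optimal up to a constant.

**LEMMA 3** *If $k\ge4$ and the values of $F$ are unbiased and $k$-wise independent, then its expected width is at least $N^{j/(j+1)}/(2+(8j)^j)$.*

**Proof:** View $F$ as a matrix with $M_2=2^{\lceil m/(j+1)\rceil}$ columns indexed by suffixes, and $M_1=N/M_2$ rows. The entrywise products of two distinct rows are unbiased and $2j$-wise independent. By Inequality 1 and Markov's inequality, the two rows are equal with probability at most $(8j/M_2)^j$.

Let $\pi$ be the fraction of ordered pairs of rows that are equal. Then
$$E\pi\le1/M_1+(8j/M_2)^j\le(2+(8j)^j)N^{-j/(j+1)}.$$
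There are at least $1/\pi$ distinct rows, and Jensen's inequality completes the proof. ■

## 5. Overview of the Lower Bounds

Our experts draw several independent automata. One is the target and the others are *decoys*. The answers depend symmetrically on all of them, so the learner cannot tell which one is the target. The difficulty is to make the errors exactly $k$-wise independent.

At a constant error rate, Lemma 2 supplies suitable decoys directly (Subsection 6.1). When $\gamma$ is small we want much larger tables, on which Lemma 3 rules out $k$-wise independent decoys. We then proceed in three stages.

1. We show that a distribution with small low-order moments forms most of an exactly $k$-wise uniform one (Subsection 6.2).
2. We deduce that decoys can be hidden if the sum of their labels has small moments (Subsection 6.3).
3. We construct narrow decoys with this property (Subsection 6.4).

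Section 7 places independent copies of the construction side by side.

## 6. The Constructions

### 6.1. An expert that cannot be surpassed

**THEOREM 1** *Let $k\ge1$ and $1/4\le\eta<1/2$. If*
$$n\ge1+2(L+1)\,2^{(L+1)j/(j+1)},$$
*then every learner has loss at least $1/4$ against $(k,\eta)$-experts. For $k\le3$ the condition reads $n\ge2L+3$.*

**Proof:** First let $\eta=1/4$. Draw $F_1,F_2,F_3$ independently from the group of Lemma 2. The target is the automaton that Lemma 1 builds from $F_1$, which has at most $n$ states. On a string $u$ of length at most $L$, the expert answers with the majority of the three values at $\mathrm{pad}(u)$. On longer strings it errs independently, and these answers carry no information.

An error on $u$ occurs exactly when $F_1F_2$ and $F_1F_3$ both equal $-1$ at $\mathrm{pad}(u)$. These two functions are independent uniform members of the group, and they are independent of $F_1$. The errors are therefore $k$-wise independent with rate $1/4$.

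By symmetry, the hypothesis is equally likely to disagree with each of $F_1,F_2,F_3$ on $u$. With probability $3/4$ the three values are not all equal, and then it disagrees with at least one. So it disagrees with $F_1$ with probability at least $1/4$.

For larger $\eta$, flip each answer independently with probability $2\eta-1/2$. This preserves both the independence and the symmetry. ■

### 6.2. Completing a distribution

Let $Q$ be a finite set. For a distribution $P$ on $\{\pm1\}^Q$, write $\hat P(S)=E_{z\sim P}\prod_{u\in S}z(u)$. The distribution is *$k$-wise uniform* if $\hat P(S)=0$ whenever $1\le|S|\le k$.

**LEMMA 4** *Let $\epsilon>0$, and suppose $\sum_{1\le|S|\le k}k^{|S|}\hat P(S)^2\le\epsilon^2/e^4$. Then there is a distribution $P'$ such that $(P+\epsilon P')/(1+\epsilon)$ is $k$-wise uniform.*

**Proof:** Throughout, $S$ ranges over sets of size $1,\dots,k$. We need the vector $(-\hat P(S)/\epsilon)_S$ to lie in the convex hull of the vectors $(\prod_{u\in S}z(u))_S$.

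If it does not, a separating hyperplane gives a polynomial $p$ of degree at most $k$ that is nonnegative on $\{\pm1\}^Q$ and satisfies $\sum_S\hat p(S)\hat P(S)>\epsilon\,\hat p(\emptyset)$. This polynomial is not zero, so we may scale it to have $\hat p(\emptyset)=\|p\|_1=1$. By Hölder's inequality and Inequality 2,
$$\|p\|_{1+1/k}\le\|p\|_1^{(k-1)/(k+1)}\|p\|_2^{2/(k+1)}\le e^2 .$$
Cauchy–Schwarz and Inequality 2 with $\rho=1/k$ now give
$$\sum_S\hat p(S)\hat P(S)\le\Big(\sum_Sk^{-|S|}\hat p(S)^2\Big)^{1/2}\Big(\sum_Sk^{|S|}\hat P(S)^2\Big)^{1/2}\le\epsilon,$$
a contradiction. ■

### 6.3. Hiding the target among decoys

**Definition.** A random function $h$ is *$B$-flat* on a subset $Q$ of its domain if it is uniform on a group containing the constant $-1$, and
$$\Big\|\sum_{u\in Q}h(u)\Big\|_r\le\sqrt r\,B\qquad\text{for }r=1,\dots,k.$$

**LEMMA 5** *For every $0<\epsilon<1/2$ there is $0<c_\epsilon\le\epsilon$ with the following property. Let $f$ be $B$-flat on $Q$, let $\gamma\le c_\epsilon$, and let $k\gamma^2B\le c_\epsilon$. Then there are $k$-wise independent signs $\zeta(u)$, $u\in Q$, independent of $f$ and each negative with probability $1/2-\gamma$, that hide $f$: for every point $v$ of the domain, any guess of $f(v)$ from the answers $(f(u)\zeta(u))_{u\in Q}$ is wrong with probability at least $1/2-\epsilon$.*

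**Proof:** Let $J=\lceil\epsilon^{-2}\rceil$, $c_\epsilon=\epsilon^2/(2000J^2)$, $\theta=2\gamma$ and $\theta'=\theta/(1-\theta)\le4\gamma$. Let $H=h_2+\dots+h_J$ be a sum of independent copies of $f$. Define $P$ by drawing $H$ and then drawing the signs $z(u)$ independently with means $\theta'H(u)$, which lie in $[-1,1]$.

Let $H'$ be an independent copy of $H$. For $1\le r\le k$,
$$\sum_{|S|=r}\hat P(S)^2\le\frac{\theta'^{2r}}{r!}\sum_{u_1,\dots,u_r\in Q}\Big(E\prod_iH(u_i)\Big)^2=\frac{\theta'^{2r}}{r!}\,E\Big(\sum_{u\in Q}H(u)H'(u)\Big)^r .$$
The product $HH'$ is a sum of fewer than $J^2$ functions, each distributed as $f$. By Minkowski's inequality and $r^{r/2}\le r!$, the right side is at most $(\theta'^2J^2B)^r$.

Since $k\theta'^2J^2B\le\epsilon^2/125$, the sum in Lemma 4 is at most $2\epsilon^2/125<\epsilon^2/e^4$. Draw $z$ from the resulting $k$-wise uniform mixture. Independently for each $u$, set $\zeta(u)=1$ with probability $\theta$, and $\zeta(u)=z(u)$ otherwise. These signs have the required distribution.

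With probability $1/(1+\epsilon)$, the vector $z$ is drawn from $P$. Condition on this event, and put $f_1=f$ and $f_i=fh_i$. The functions $f_1,\dots,f_J$ are independent and uniform on the group. Given these functions, the answers are independent with means
$$f(u)\big(\theta+(1-\theta)\theta'H(u)\big)=\theta\big(f_1(u)+\dots+f_J(u)\big).$$
This law is symmetric in the $f_i$. Hence any guess $Y\in\{\pm1\}$ satisfies
$$E[Yf_1(v)]=E\Big[Y\cdot\frac1J\sum_if_i(v)\Big]\le E\Big|\frac1J\sum_if_i(v)\Big|\le J^{-1/2}\le\epsilon .$$
Here we used that each $f_i(v)$ is unbiased, because the group contains $-1$. The guess is wrong with probability at least $(1-\epsilon)/(2(1+\epsilon))\ge1/2-\epsilon$. ■

### 6.4. Signed programs

**Definition.** A *signed program* reads $t$ letters from an alphabet of size $d$. It has $w$ nodes per level, a starting node, and fixed transitions $\tau_i:[w]\times[d]\to[w]$. Every edge and every node of the last level receives an independent uniform sign. The value $h(u)$ is the product of the signs along the path of $u$.

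The function $h$ is uniform on a group containing $-1$. If $d\ge2$ is a power of two and letters are written in binary, then $h$ has width at most $wd$. Indeed, it suffices to remember the node, the current sign and the part of the current letter already read.

Our first choice of transitions works for an arbitrary set $Q$, but only for small $k$. Its analysis is a moment calculation for repeated signed hashing, of the kind used in sketching [1].

**LEMMA 6** *Let $d=2$ and $w\ge t(2k+1)^k$. For every $Q\subseteq\{0,1\}^t$ there are transitions for which $h$ is $2\sqrt{|Q|}$-flat on $Q$.*

**Proof:** The case $t=0$ is immediate. Otherwise choose the endpoints of all edges independently and uniformly. For a node $q$ at level $i$, define a vector $v_q$ indexed by suffixes $y$. Its entry $v_q(y)$ is the sum of the accumulated edge signs of the prefixes $x$ that reach $q$ and satisfy $xy\in Q$. Let $\Phi_i=\sum_q|v_q|^2$, where $|\cdot|$ is the Euclidean norm. Then $\Phi_0=|Q|$.

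Condition on the first $i$ layers, and split each $v_q$ according to the next letter. This gives a vector $v_a$ for each outgoing edge $a$, with $\sum_a|v_a|^2=\Phi_i$. Let $s_a$ and $\tau(a)$ be the sign and endpoint of $a$. Then $\Phi_{i+1}=\Phi_i+Z$, where
$$Z=\sum_{a\ne a'}1[\tau(a)=\tau(a')]\,s_as_{a'}\,(v_a\cdot v_{a'}).$$

Expand $Z^p$ for $p\ge1$. In each term, the product of the indicators has expectation at most $1/w$, and the product of the signs has expectation 0 or 1. Therefore
$$EZ^p\le\frac1wE\Big(\sum_as_a|v_a|\Big)^{2p}\le\frac{(2p\Phi_i)^p}w .$$
The binomial theorem gives $E\Phi_{i+1}^k\le\Phi_i^k\,(1+(2k+1)^k/w)\le\Phi_i^k(1+1/t)$. Removing the conditioning and iterating, we get $E\Phi_t^k\le e|Q|^k$.

Fix transitions for which this bound holds over the signs alone. Inequality 1, applied to the signs of the last level, gives for $r\le k$
$$E\Big|\sum_{u\in Q}h(u)\Big|^r\le r^{r/2}E\Phi_t^{r/2}\le(er|Q|)^{r/2}.\qquad■$$

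For large $k$ we need $w$ to be linear in $k$. We use a graph in which small sets span few edges, following the treatment of random signings in [4].

**LEMMA 7** *There is an absolute constant $C$ such that for all $d\ge2$ and $k\ge1$, with $w=25d^2k$, there are transitions for which $h$ is $(C\sqrt d\log^{3/2}d)^t$-flat on the set of all inputs.*

**Proof:** Let each letter act by an independent uniform permutation of $[w]$. This gives a $d$-regular bipartite multigraph. A fixed set of $s$ vertices has at most $ds$ outgoing edges, and any given $2s$ of them all end in the set with probability at most $(s/w)^{2s}$. So the probability that some set of $s\le k$ vertices spans at least $2s$ edges is at most
$$\sum_{s=1}^k\binom{2w}s\binom{ds}{2s}\Big(\frac sw\Big)^{2s}\le\sum_{s=1}^k\Big(\frac{e^3d^2s}{2w}\Big)^s<1 .$$
Fix a graph with no such set, and use it in every layer.

Let $M$ be its randomly signed adjacency matrix. Consider nonempty sets $S$ of rows and $T$ of columns, with $s=|S|+|T|$. At most $d\min(|S|,|T|)$ edges join them. If $s\le k$, then at most $4\max(|S|,|T|)$ edges join them. Taking the geometric mean gives $|1_S^TM1_T|\le2\sqrt{d|S||T|}$.

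If $s>k$, Hoeffding's inequality gives
$$\Pr\Big[|1_S^TM1_T|>\alpha\sqrt{|S||T|}\Big]\le2e^{-\alpha^2s/(4d)} .$$
There are at most $\binom{2w}s\le(50ed^2)^s$ such pairs. Take $\alpha$ to be a sufficiently large constant times $\sqrt{d\log d}$. The total failure probability is then at most $\sum_{s>k}(2d)^{-s}\le d^{-k}$.

We always have $\|M\|\le d$. By Inequality 3 (or by this trivial bound if $\alpha>d$), we have $\|M\|\le\Lambda$ with probability at least $1-d^{-k}$, where $1\le\Lambda=O(\sqrt d\log^{3/2}d)$. Thus $E\|M\|^r\le\Lambda^r+1\le(2\Lambda)^r$ for $r\le k$.

Finally, $\sum_uh(u)$ is the inner product of the last level's signs with one row of $M_1\cdots M_t$, where the $M_i$ are independent copies of $M$. By Inequality 1, its $r$-th absolute moment is at most $r^{r/2}(2\Lambda)^{rt}$. ■

## 7. Putting the blocks together

Divide $\{0,1\}^m$ into $R=2^s$ *blocks* according to the first $s$ bits, and label each block by its own signed program. By Lemma 1, the resulting automaton has at most
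$$1+2R+(m-s)Rwd\tag{1}$$
states.

We draw the signs and the errors of different blocks independently. Wherever Lemma 5 is not used, the errors are fully independent. The errors as a whole are then $k$-wise independent, and answers outside a block carry no information about its labels.

**THEOREM 2** *For every $k$ and $0<\epsilon<1/2$ there is $c>0$ such that the following holds. Let $\gamma\le c$ and $L^2\le cn$. Let $Q$ be a fixed set of at most $cn/(L^2\gamma^4)$ strings of length at most $L$. Every learner whose queries of length at most $L$ all lie in $Q$ has loss at least $1/2-\epsilon$ against $(k,1/2-\gamma)$-experts. If $N\le cn/(L^2\gamma^4)$, this applies to every learner.*

**Proof:** Take $d=2$ and $w=m(2k+1)^k$. Then (1) is at most $Km^2R$, where $K=5(2k+1)^k$. Choose the largest $s\le m$ with $Km^22^s\le n$. Such an $s$ exists when $c$ is small.

Call a block *heavy* if it contains more than $(c_\epsilon/(2k\gamma^2))^2$ points of $\mathrm{pad}(Q)$. If $s=m$, blocks are single points and none is heavy, for small $c$. Otherwise $R>n/(2Km^2)$, and for small $c$ at most $\epsilon R$ blocks are heavy. Their weight under $D_L$ is at most $2\epsilon$.

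In each remaining block, choose the transitions by Lemma 6 and the errors on $Q$ by Lemma 5. The loss is at least $(1-2\epsilon)(1/2-\epsilon)\ge1/2-2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. ■

**THEOREM 3** *For all $0<a<1$ and $0<\epsilon<1/2$ there is $c>0$ such that the following holds. If*
$$\gamma\le c,\qquad1\le k\le\frac{cn}{\log(1/\gamma)},\qquad N\le\frac{cn}{k^3}\,\gamma^{-4+a},$$
*then every learner has loss at least $1/2-\epsilon$ against $(k,1/2-\gamma)$-experts.*

**Proof:** Let $\lambda=1-a/8$. Fix a power of two $d$, depending only on $a$, with $C\sqrt d\log^{3/2}d\le d^{1/(2\lambda)}$. Put
$$Z=\Big(\frac{c_\epsilon}{k\gamma^2}\Big)^{2\lambda}\ge c_\epsilon^2k^{-2}\gamma^{-4+a/2}.$$

If $Z\ge1$, take the largest $t\ge0$ with $d^t\le\min(Z,N)$, and use blocks of size $d^t$. Lemma 7 gives flatness $B\le Z^{1/(2\lambda)}=c_\epsilon/(k\gamma^2)$. So Lemma 5 applies in every block and gives the claimed loss.

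If $Z<1$, take $t=0$ and independent errors. The labels are then independent and unbiased, and the loss is at least $1/2-\gamma\ge1/2-\epsilon$.

It remains to count states. In both cases $R\le d\max(1,N/Z)$ and $m-s=t\log d\le4\log(1/\gamma)$. Hence (1) is at most a constant depending on $a$ and $\epsilon$, times
$$k\log(1/\gamma)\cdot\max\big(1,\;cn\gamma^{a/2}/k\big).$$
Since $\gamma^{a/2}\log(1/\gamma)$ is bounded, the number of states is at most $n$ for small $c$. ■

## 8. Matching Algorithms

Each algorithm below reads the entire table, computes corrected labels, and outputs the prefix tree carrying those labels.

**THEOREM 4** *There is an absolute constant $C$ such that for $0<\epsilon<1$ and $\eta\le1/2-\gamma$, loss at most $\epsilon$ is attainable against $(k,\eta)$-experts in each of the following cases.*

1. *$k\ge4$ and $N\ge Cj\,\big(n/(\epsilon\gamma^2)\big)^{1+1/j}\,\epsilon^{-2}\gamma^{-4}$.*
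2. *$k\ge4$ and $N\ge C\,\big(Ln^2/(\epsilon\gamma)\big)^4$.*
3. *$k\ge Cn\log n$ and $N\ge Cn\log n/(\epsilon\gamma)^2$.*

*In the first two cases the running time is polynomial in $N$, counting real arithmetic and eigendecomposition as exact.*

**Proof:** By Lemma 1, we may work with a target $F$ on $\{0,1\}^m$ of width at most $W=2n$. It suffices to reach expected error $\epsilon/2$ there.

Write the expert's answers as $G=\theta F+\xi$, where $\theta=1-2\eta\ge2\gamma$. The values of $\xi$ are $k$-wise independent, have mean zero and variance $1-\theta^2$, and are bounded by 2. Inner products and norms of functions are taken under the uniform measure. For any real estimate $\tilde G$, the sign of $\tilde G$ has error at most $\|\tilde G-\theta F\|^2/\theta^2$.

*1st Case.* We use convex aggregation [10]. View $G$ as a matrix with $M_1$ rows indexed by prefixes and $M_2=N/M_1$ columns, where $M_1$ is the least power of two that is at least $4W/(\epsilon\gamma^2)$. Replace each row $G_x$ by the nearest point $\tilde G_x$ in the convex hull of the *other* rows. This is a convex quadratic program.

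For the analysis, let $n_x$ be the number of rows of $F$ equal to $F_x$. Let $V_x$ be the average of the rows $G_{x'}$ with $x'\ne x$ and $F_{x'}=F_x$. If $n_x=1$, let $V_x$ be any other row of $G$. In either case $E\|V_x-\theta F_x\|^2\le4/n_x$. Expanding $\|G_x-\tilde G_x\|^2\le\|G_x-V_x\|^2$ gives
$$\|\tilde G_x-\theta F_x\|^2\le\|V_x-\theta F_x\|^2+4\max_{x'\ne x}|\langle\xi_x,G_{x'}\rangle| .$$

Each inner product averages $M_2$ terms that are $2j$-wise independent, have mean zero, and are bounded by 2. Bound the $2j$-th power of the maximum by the sum of the $2j$-th powers, apply Inequality 1, and average over $x$. This gives
$$E\|\tilde G-\theta F\|^2\le\frac{4W}{M_1}+16\,M_1^{1/(2j)}\sqrt{2j/M_2}\le2\epsilon\gamma^2\le\frac{\epsilon\theta^2}2 .$$

*2nd Case.* We compress the prefixes one level at a time, as in tensor-train decomposition [14]. Random rounding, as in reproducible learning [8], keeps the chosen subspaces from depending on the errors.

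Let $\Delta=\gamma N^{-1/4}$. Let $V_0$ be the space of functions on the empty string, with basis $\{1\}$. For $i=1,\dots,m$, perform the following steps.

1. From each basis function $\phi$ of $V_{i-1}$ and each bit $b$, form the function $x\sigma\mapsto\sqrt2\,\phi(x)1[\sigma=b]$. Call these orthonormal functions $\phi_1,\phi_2,\dots$. There are at most $2W$ of them.
2. Compute the matrix $K(G)_{ab}=E_y\big[\langle\phi_a,G(\cdot\,y)\rangle\langle\phi_b,G(\cdot\,y)\rangle\big]$, where $y$ is a uniform suffix of length $m-i$.
3. Round each entry with $a\le b$ down to a grid of spacing $\Delta$ with a fresh uniform offset. Fill in the remaining entries symmetrically.
4. Take the top $W$ orthonormal eigenvectors, or all of them if there are fewer, breaking ties by a fixed rule. The corresponding combinations of the $\phi_a$ form the basis of $V_i$.

The estimate $\tilde G$ is the projection of $G$ onto $V_m$.

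Fix a basis at level $i$. The numbers $A_a=\langle\phi_a,G(\cdot\,y)\rangle$ lie in $[-1,1]$ and have covariance matrix $(1-\theta^2)2^{-i}I$. Hence
$$EK(G)=\theta^2K(F)+(1-\theta^2)2^{-i}I .$$
Moreover, $\mathrm{Var}(A_aA_b)\le E(|A_a-EA_a|+|A_b-EA_b|)^2\le4\cdot2^{-i}$. The products for different $y$ are uncorrelated, by 4-wise independence. So each entry of $K(G)$ has variance at most $4/N$.

Define the *ideal run* by using $EK(G)$ in place of $K(G)$, with the same offsets. Its bases do not depend on the errors. In such a basis, an entry of $K(G)$ and its expectation are rounded differently with probability at most $2/(\Delta\sqrt N)$. If this never happens, the two runs coincide by induction. They therefore differ with probability at most $8mW^2/(\Delta\sqrt N)$.

In the ideal run, let $\Pi_i$ be the projection onto $V_i$, and let $\kappa_i=E_y\|\Pi_iF(\cdot\,y)\|^2$. Then $\kappa_0=1$. At level $i$, the matrix $K(F)$ is positive semidefinite, has rank at most $W$, and has trace $\kappa_{i-1}$. The multiple of $I$ does not affect the choice of subspace, and rounding adds a matrix of norm at most $2W\Delta$.

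The chosen subspace maximizes the trace of the rounded matrix among subspaces of its dimension. Comparing it with one that contains the range of $K(F)$ gives
$$\theta^2\kappa_i\ge\theta^2\kappa_{i-1}-4W^2\Delta .$$
Thus $\|F-\Pi_mF\|^2=1-\kappa_m\le4mW^2\Delta/\theta^2$. Also $E\|\Pi_m\xi\|^2\le W/N$. The expected error of the actual run is at most
$$\frac{4mW^2\Delta}{\theta^2}+\frac W{\theta^2N}+\frac{8mW^2}{\Delta\sqrt N}\le\frac{9mW^2}{\gamma N^{1/4}}+\frac W{4\gamma^2N}\le\frac\epsilon2 .$$

*3rd Case.* At most $T=(2n^2)^n$ functions arise from $n$-state automata. Choose the one, $F'$, that maximizes $\langle G,F'\rangle$. Then
$$\theta(1-\langle F,F'\rangle)\le2\max_{F''}|\langle\xi,F''\rangle| ,$$
where the maximum is over these functions. Let $r=2\lceil\ln T\rceil\le k$. By Inequality 1, the expected maximum is at most $4T^{1/r}\sqrt{r/N}\le7\sqrt{r/N}$. The expected error is at most $7\sqrt{r/N}/\theta\le\epsilon/2$. ■

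We can now compare the bounds. Fix $0<\epsilon<1/4$, and let $L^*$ be the least length from which loss at most $\epsilon$ is attainable for all larger lengths as well.

For fixed $k\ge4$ and fixed $\eta\in[1/4,1/2)$, Theorem 1 and the first case of Theorem 4 give
$$L^*=\Big(1+\frac1{\lfloor k/4\rfloor}\Big)\log n\pm O(\log\log n).$$

Now let $\eta=1/2-\gamma$ and fix $0<a<1$. For a sufficiently small $c$, suppose $\gamma\le c$ and $4\le k\le cn/\log(1/\gamma)$. Theorem 3 and the second case of Theorem 4 give
$$(4-a)\log\frac1\gamma-O(\log n)\le L^*\le4\log\frac1\gamma+O\Big(\log n+\log\log\frac1\gamma\Big).$$
For $k\ge Cn\log n$, the third case gives $L^*\le2\log(1/\gamma)+O(\log n)$.

## 9. Further Research

Our bounds settle the exponent of $n$ when $\gamma$ is fixed, and the exponent of $1/\gamma$ when factors polynomial in $n$ are ignored. We do not know whether the joint threshold for constant $k$ is $n^{1+1/\lfloor k/4\rfloor}\gamma^{-4}$. We also do not know the exponent of $n$ for error rates below $1/4$. A version of Lemma 2 for biased values would be a natural first step.

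Theorem 2 concerns a query set that is fixed before the errors are designed. It does not bound the number of queries made by a learner that chooses them adaptively, or with private coins, from a much larger table.

Finally, the third algorithm of Theorem 4 uses exhaustive search. Taking the signs of a rank-one $\pm1$ tensor with Gaussian noise produces a fallible automaton with independent errors. The conjectured hardness of tensor PCA therefore suggests that polynomial-time learners need the exponent 4 even under full independence. Lemma 7 raises the question of whether beating this exponent takes time $2^{n^{1-o(1)}}$.

## References

1. T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. (2020). Oblivious sketching of high-degree polynomial kernels. *Proceedings of SODA*.
2. N. Alon, L. Babai and A. Itai. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms, 7*, 567–583.
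3. D. Angluin. (1987). Learning regular sets from queries and counterexamples. *Information and Computation, 75*, 87–106.
4. Y. Bilu and N. Linial. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica, 26*, 495–519. Numbering as in arXiv:math/0312022.
5. M. Bury. (2015). OBDDs and (almost) $k$-wise independent random variables. arXiv:1504.03842.
6. L. Chen, A. Trivedi and A. Velasquez. (2026). Towards persistent noise-tolerant active learning of regular languages with class query. *Proceedings of ICLR*.
7. S. Goldman, M. Kearns and R. Schapire. (1993). Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing, 22*, 705–726.
8. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. (2022). Reproducibility in learning. *Proceedings of STOC*.
9. J. Jackson, E. Shamir and C. Shwartzman. (1999). Learning with queries corrupted by classification noise. *Discrete Applied Mathematics, 92*, 157–175.
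10. A. Juditsky and A. Nemirovski. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics, 28*, 681–712.
11. D. Kunisky, A. Wein and A. Bandeira. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
12. R. O'Donnell. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
13. R. O'Donnell and Y. Zhao. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.
14. I. Oseledets. (2011). Tensor-train decomposition. *SIAM Journal on Scientific Computing, 33*, 2295–2317.
15. E. Richard and A. Montanari. (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems, 27*.
16. D. Ron and R. Rubinfeld. (1995). Learning fallible deterministic finite automata. *Machine Learning, 18*, 149–185.
17. Y. Sakakibara. (1991). On learning from queries and counterexamples in the presence of noise. *Information Processing Letters, 37*, 279–284.
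18. L. Ye, I. Khmelnitsky, S. Haddad, B. Barbot, B. Bollig, M. Leucker, D. Neider and R. Roy. (2024). Analyzing robustness of Angluin's L* algorithm in presence of noise. *Logical Methods in Computer Science, 20*(1).
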